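\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\fand}{\otimes}
\newcommand{\fto}{\Rightarrow}
\newcommand{\Vmin}{V_{min}}
\newcommand{\Vmax}{V_{max}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Mark}{\mathrm{Mark}}
\newcommand{\lt}{\mathrm{lt}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{Undecidability and complexity of markings for fuzzy minimax nets over left-continuous t-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greatest fuzzy bisimulation, simulation and directed simulation between finite fuzzy graphs are obtained from the greatest correct marking of a fuzzy minimax net. We show that this marking need not be computable, even when the t-norm and its residuum are. Comparing it with a rational threshold is undecidable for an explicit, strictly monotone, left-continuous t-norm given by the multiplication of polynomials. The problem is $\Sigma^1_1$-complete, which is the worst possible, for a left-continuous t-norm that has polynomial-time operations and satisfies $x\fand x\fand x=x\fand x$. Every computably enumerable set is polynomial-time Turing equivalent to the problem for some t-norm with these properties. In contrast, we prove a dichotomy for left-continuous t-norms with finitely many rational linear pieces, each of which is a constant, a projection, or depends on both arguments. If the pieces of the last kind have a common piecewise linear additive generator, the problem reduces to mean-payoff games, which were recently shown to be solvable in polynomial time. Otherwise, it is NP-complete. All these complexity results carry over to the three behavioral relations.
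\end{abstract}

\section{Introduction}

Nguyen, Mici\'c and Stanimirovi\'c~\cite{NMS} introduced fuzzy minimax nets in order to compute behavioral relations between finite fuzzy labeled graphs. Such a net describes a finite system of monotone inequalities between truth values, and its greatest correct marking is the greatest solution of that system. They gave algorithms for the product and \L{}ukasiewicz structures. For the G\"odel structure, Nguyen~\cite{Godel} computes the marking in time $O(m+n+l\log l)$ for a net with $n$ nodes, $m$ positive edges and $l$ distinct values, and asks whether the other two structures admit polynomial-time algorithms.

Each of these algorithms is tailored to one t-norm, whereas nets and behavioral relations are defined over every left-continuous t-norm, and indeed over every linear and complete residuated lattice~\cite{FDS}. At that level of generality one can iterate the defining inequalities, but the iteration may fail to terminate~\cite{CIJD}. Two questions therefore arise.
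\begin{itemize}
\item Can the greatest correct marking be computed, or at least approximated, whenever the t-norm and its residuum can be computed?
\item Which property of a t-norm makes an efficient algorithm possible?
\end{itemize}

In this work, we answer the first question negatively, and we answer the second for a class of piecewise linear t-norms. All t-norms below are left-continuous. Let $\Mark(\fand)$ be the problem of deciding whether the greatest correct marking of a finite net over $\fand$ reaches a given rational threshold at a given node. Our results are as follows.
\begin{itemize}
\item $\Mark(\fand)$ is undecidable for an explicit, strictly monotone, computable t-norm (Theorem~\ref{thm:poly}). Its definition involves no machines: it is the multiplication of polynomials with natural coefficients in two variables, laid out along the unit interval.

\item For every rational $\varepsilon\in(0,1)$, there is a t-norm with polynomial-time operations that equals the G\"odel t-norm outside $[0,\varepsilon]^2$, satisfies $x\fand x\fand x=x\fand x$, and has a $\Sigma^1_1$-complete marking problem (Theorem~\ref{thm:analytic}). Distinguishing the value $1$ from the value $\varepsilon$ is equally hard, so approximation does not help. No computable t-norm has a harder marking problem.

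\item Every computably enumerable set is polynomial-time Turing equivalent to $\Mark(\fand)$ for some t-norm with polynomial-time operations (Theorem~\ref{thm:spectrum}).

\item Suppose that $\fand$ has finitely many rational linear pieces, each of which is a constant, a projection, or depends on both arguments. Then $\Mark(\fand)$ is in P or NP-complete, according to whether the pieces of the last kind have a common piecewise linear additive generator (Theorem~\ref{thm:dichotomy}). The polynomial bound relies on the recent polynomial-time solution of mean-payoff games~\cite{Comin}.
\end{itemize}
The same statements hold for fuzzy bisimulations, simulations and directed simulations between finite graphs. For the t-norm of the second item, no effective logic has the Hennessy--Milner property, even on finite graphs.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:poly} treats the t-norm of polynomials, Section~\ref{sec:range} the range of possible complexities, and Section~\ref{sec:pl} the dichotomy. Section~\ref{sec:app} transfers the results to behavioral relations. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conc}.

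\section{Preliminaries}\label{sec:prel}

\subsection{Fuzzy operators}

A \emph{t-norm} is a commutative, associative and monotone operation $\fand$ on $[0,1]$ with neutral element~$1$. We always require left-continuity in each argument. The \emph{residuum} $(a\fto b)=\max\{c\mid a\fand c\le b\}$ then exists, and $c\le(a\fto b)$ iff $a\fand c\le b$. We write $\land$ and $\lor$ for minimum and maximum. A t-norm is \emph{strictly monotone} if $a\fand x<a\fand y$ whenever $a>0$ and $x<y$.

A t-norm is \emph{computable} (respectively, \emph{polynomial-time}) if $\fand$ and $\fto$ map pairs of rationals to rationals and are computable (respectively, computable in polynomial time) on them. Integers, numerators and denominators are written in binary, and running times count bit operations.

\subsection{Fuzzy minimax nets}

A finite \emph{minimax net}~\cite{NMS} consists of disjoint finite sets $\Vmin$ and $\Vmax$ of nodes, edge weights $E:(\Vmin\times\Vmax)\cup(\Vmax\times\Vmin)\to[0,1]$, and limits $L:\Vmin\to[0,1]$. A map $M:\Vmin\cup\Vmax\to[0,1]$ is a \emph{correct marking} if, for all $x\in\Vmin$ and $y\in\Vmax$,
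\[
M(x)\le L(x)\land\bigwedge_{z\in\Vmax}(E(z,x)\fto M(z)),\qquad
M(y)\le\bigvee_{z\in\Vmin}(E(z,y)\fand M(z)).
\]
By monotonicity, the supremum of all correct markings is correct. An instance of $\Mark(\fand)$ consists of a finite net with rational weights and limits, a node $x$ and a rational $q$. The question is whether the greatest correct marking satisfies $M(x)\ge q$ or, equivalently, whether some correct marking does.

It is convenient to describe nets by inequalities. A \emph{term} is built from variables and rational constants using $\land$, $\lor$ and the unary maps $a\fand(\cdot)$ and $a\fto(\cdot)$ with rational~$a$. Subterms may be shared. A \emph{system} is a finite set of constraints $x\le t$, where $x$ is a variable and $t$ a term. It is \emph{normal} if every variable $x$ is the left side of exactly one constraint, which has one of the forms
\begin{equation}\label{eq:normal}
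x\le a\fand y,\qquad x\le (a\fto y),\qquad x\le y\land z,\qquad x\le y\lor z.
\end{equation}
A system is made normal by naming its subterms and writing a constant $c$ as $c\fand y$, where $y\le 1\fand y$. This preserves the greatest solution on the original variables.

Every net is a system. Conversely, a system yields a net whose min-nodes are the variables of its normal form. A constraint $x\le(b\fto(a\fand y))$ is expressed by a max-node $z$ with $E(y,z)=a$ and $E(z,x)=b$. A meet needs two such nodes, and a join needs a max-node with two predecessors. These translations take polynomial time, and we use them without further mention.

\begin{lemma}\label{lem:round}
Let $Q\subseteq[0,1]$ be a closed set that contains $1$ and is mapped into itself by all unary maps of a normal system. Then the greatest solution takes its values in $Q$.
\end{lemma}

\begin{proof}
Let $\hat v$ be the least element of $Q$ that is at least $v$. If $x\le\varphi(y)$, then $x\le\varphi(\hat y)\in Q$, and so $\hat x\le\varphi(\hat y)$. The same holds for meets and joins. Hence rounding up preserves solutions, and it must fix the greatest one.
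\end{proof}

\subsection{Digit sequences}

We use the classical L\"uroth expansion. For a positive integer $n$, the increasing affine map
\[ \rho_n(t)=\frac{n+t}{n(n+1)} \]
sends $(0,1]$ onto $I_n=(\frac1{n+1},\frac1n]$. For a sequence $\sigma=(n_1,\dots,n_k)$ of positive integers, let $\rho_\sigma=\rho_{n_1}\circ\dots\circ\rho_{n_k}$ and $I_\sigma=\rho_\sigma((0,1])$. The intervals $I_{\sigma1},I_{\sigma2},\dots$ partition $I_\sigma$ from right to left. Thus every $t\in(0,1]$ has a unique infinite sequence of \emph{digits} such that $t\in I_\sigma$ for all its prefixes $\sigma$. Every infinite sequence belongs to exactly one point, since along it the lengths of the intervals tend to $0$ and their left endpoints strictly increase.

\section{An explicit t-norm with an undecidable marking problem}\label{sec:poly}

In this section, we cut $(0,1]$ into intervals indexed by polynomials and let the t-norm multiply the indices. A cycle in a net can then impose an equation $pX=qY$ on unknown polynomials $X$ and $Y$. Since the coefficients of $Y$ must be nonnegative, this imposes linear inequalities on the coefficients of $X$. We show that such inequalities express Diophantine equations.

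Order the monomials $\xi^i\tau^j$ lexicographically by $(i,j)$. For $p,q\in\ZZ[\xi,\tau]$, write $p<q$ if the leading coefficient of $q-p$ is positive. This makes $\ZZ[\xi,\tau]$ an ordered ring. Let $\PP=\NN[\xi,\tau]\setminus\{0\}$. Its least element is~$1$.

We define codes $c^+$ for nonzero elements and $c$ for all elements, successively on $\NN$, $\NN[\tau]$ and $\NN[\tau][\xi]$. For a positive integer, $c^+(n)=(n)$. At each of the three levels, $c(0)=(1)$, and $c(a)$ for $a\ne0$ is $c^+(a)$ with its first entry increased by one. A polynomial of degree $d$ whose coefficients $a_d,\dots,a_0$ come from the previous level has the code
\[ c^+=(d+1)\;c^+(a_d)\;c(a_{d-1})\cdots c(a_0). \]
By induction on the level, both codes turn the order into the lexicographic order, and for each of them every infinite digit sequence has exactly one codeword as a prefix. For $p\in\PP$, put $\pi_p=\rho_{c^+(p)}$ and $J_p=I_{c^+(p)}$, using the third level. The intervals $J_p$ partition $(0,1]$, and $J_p$ lies to the left of $J_q$ iff $p>q$. We write $\val{p}=\pi_p(1)$ for the right endpoint of $J_p$.

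\begin{definition}
The operation $\fand_\PP$ has $0$ as an absorbing element and satisfies
\[ \pi_p(s)\fand_\PP\pi_q(t)=\pi_{pq}(st)\qquad\text{for } p,q\in\PP \text{ and } s,t\in(0,1]. \]
\end{definition}

\begin{example}
We have $\val{1}=1$, $\val{\tau}=\frac34$, $\val{\xi}=\frac12$, $\val{\xi\tau}=\frac5{12}$ and $\val{\xi^2}=\frac13$. Hence $\frac12\fand_\PP\frac34=\frac5{12}$ and $\frac12\fand_\PP\frac12=\frac13$.
\end{example}

\begin{lemma}
The operation $\fand_\PP$ is a strictly monotone, computable t-norm.
\end{lemma}

\begin{proof}
The monoid laws and strict monotonicity are inherited from $\PP$ and $(0,1]$. Left-continuity holds because every $J_p$ is open on the left. The interval containing a positive rational is found by reading its digits, so $\fand_\PP$ is computable on rationals.

We have $(u\fto0)=0$ for $u>0$. Let $r$ be the least element of $\PP$ with $pr\ge q$. Then $\pi_p(s)\fto\pi_q(t)$ equals $\val{r}$ if $pr>q$, and $\pi_r(\min(1,t/s))$ if $pr=q$. It remains to compute, for $D\in\ZZ[\xi,\tau]$, the least $r\in\NN[\xi,\tau]$ with $pr\ge D$.

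If $D\le0$, then $r=0$. Otherwise, let $\lt(p)=a\nu$ and $\lt(D)=d\mu$ be the leading terms, where $\nu$ and $\mu$ are monomials. Put $m=\lceil d/a\rceil\mu/\nu$ if $\nu$ divides $\mu$, and let $m$ be the least power of $\xi$ with $m\nu>\mu$ otherwise. This is the least single term with $\lt(p)m\ge\lt(D)$, so every admissible $r$ is at least~$m$. If $\lt(p)m>\lt(D)$, then $r=m$. If equality holds, then $2m$ is admissible, and every $r\in\PP$ between $m$ and $2m$ has $r-m\in\NN[\xi,\tau]$. Hence $r=m+r'$, where $r'$ is the answer for $D-pm$. The recursion terminates because the leading monomial decreases in a well-order.
\end{proof}

We write $p\succeq q$ if all coefficients of $p-q$ are nonnegative. The next lemma is a variant of Narendran's theorem on linear equations over $\NN[\tau]$~\cite{Narendran}. We need a special form, so we prove it.

\begin{lemma}\label{lem:linear}
The following problem is undecidable. We are given finitely many inequalities
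\[ b+a_1Z_1+\dots+a_kZ_k\succeq0\qquad(b\in\{0,1\},\ a_i\in\ZZ[\tau]), \]
which include $1-Z_1\succeq0$ and the two halves of the equation $Z_k=Z_1+\dots+Z_{k-1}$. They are guaranteed to have no nonzero solution in $\NN[\tau]^k$ with $Z_1=0$. Decide whether they have a solution in $\NN[\tau]^k$ with $Z_k\ne0$.
\end{lemma}

\begin{proof}
Solvability of polynomial equations over $\NN$ is undecidable~\cite{Matiyasevich}. By naming subexpressions, we may consider finite sets of conditions of the forms ``$u=1$'' and ``$u+v=w$ and $uv=w'$''. Take an unknown $Z_1$ with $1-Z_1\succeq0$ and, for each variable $u$, an unknown $P_u$ with
\begin{equation}\label{eq:monomial} Z_1+(\tau-1)P_u\succeq0. \end{equation}
Translate a condition of the first form into $P_u=Z_1$. Translate one of the second form, using new unknowns $D$ and $D'$, into
\begin{equation}\label{eq:arith} P_w-P_u-P_v=(\tau-1)D,\qquad P_{w'}-D=(\tau-1)D'. \end{equation}
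Let the last unknown $Z_k$ be the sum of all the others, and write every equation as two inequalities.

In a solution, $Z_1\in\{0,1\}$. If $Z_1=0$, the left side of~\eqref{eq:monomial} has nonnegative coefficients and vanishes at $\tau=1$. Then every $P_u$ is zero, and so are all other unknowns. If $Z_1=1$, that left side has value $1$ at $\tau=1$ and is therefore a monomial $\tau^{n_u}$. Thus $P_u=[n_u]$, where $[n]=1+\tau+\dots+\tau^{n-1}$. Evaluating the first equation of~\eqref{eq:arith} at $1$ gives $n_w=n_u+n_v$. The identity
\[ [m+n]-[m]-[n]=(\tau-1)[m][n] \]
then gives $D=[n_u][n_v]$, and the second equation gives $n_{w'}=n_un_v$. So the numbers $n_u$ satisfy the conditions.

Conversely, given such numbers, put $Z_1=1$, $P_u=[n_u]$ and $D=[n_u][n_v]$. We must check that the polynomial $D'=(D-[n_un_v])/(1-\tau)$ has nonnegative coefficients. The nonzero coefficients of $D$ are positive integers that occupy an initial segment of the degrees and sum to $n_un_v$. Hence its first $i$ coefficients sum to at least $\min(i,n_un_v)$, which is the corresponding sum for $[n_un_v]$. The coefficients of $D'$ are the differences of these sums.
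\end{proof}

\begin{theorem}\label{thm:poly}
$\Mark(\fand_\PP)$ is undecidable, even for nets in which every max-node has only one incoming positive edge.
\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:linear} and let $N=2k+1$. We store the unknowns in one polynomial $X=\sum_{j=0}^NX_j\xi^j$, with $X_{2i}=Z_i$ for $1\le i\le k$ and $X_N=1$.

Consider one inequality $b+\sum_ia_iZ_i\succeq0$. Put $\alpha_{2i}=a_i$ and $\alpha_N=b$, and put $\alpha_j=0$ for the other $j\in[0,N]$. Let $B=1+\sum_{j=0}^N|\alpha_j|$, where absolute values are taken coefficientwise. Put $\alpha_j=B$ for $-N\le j<0$ and for $N<j\le2N$, and put $\alpha_j=0$ for all remaining integers $j$. Define
\[ U=\sum_j\alpha_j\xi^{2N-j},\qquad q=1+\xi+\dots+\xi^{N+1}. \]
A coefficient of $qU$ with respect to $\xi$ is a sum of $N+2$ consecutive $\alpha_j$. If the indices meet $[0,N]$, they include $-1$ or $N+1$, and the summand $B$ outweighs all negative contributions. Hence $qU\in\PP$.

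The system has a variable $x$ with the limit $x\le\val{\xi^N+\xi^{N-1}}$. For each inequality, it has a variable $y_U$ and the equation
\begin{equation}\label{eq:cycle} \val{q}\fand_\PP y_U=\val{qU}\fand_\PP x. \end{equation}
By residuation, this equation amounts to two constraints, each expressed by a max-node with one predecessor. We claim that there is a solution with $x\ge\val{2\xi^N}$ iff the instance is positive. Observe that, for $X$ of degree $N$ in $\xi$, the coefficient of $\xi^{2N-\delta}$ in $UX$ is
\[ C_\delta=\sum_{j=0}^N\alpha_{j+\delta}X_j. \]

Suppose that there is such a solution, and let $x\in J_X$. Then $\xi^N+\xi^{N-1}\le X\le2\xi^N$. By~\eqref{eq:cycle}, $y_U$ lies in an interval $J_Y$ with $qY=qUX$. So $UX\in\PP$ for every $U$. The polynomial $U$ that belongs to $1-Z_1\succeq0$ has a negative coefficient, and therefore $X\ne2\xi^N$. It follows that $X_N=1$ and $X_{N-1}\ne0$. The conditions $C_0\succeq0$ now say that $Z_i=X_{2i}$ solves the instance with $Z_k\ne0$.

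Conversely, take a solution of the instance with $Z_k\ne0$, so that $Z_1=1$. Define $X$ as at the start of the proof, with $X_0=Z_k$ and with $X_j=0$ for odd $j<N$. Then $Z_k\succeq X_j$ for all $j$. We check that $C_\delta\succeq0$ for every $U$ and every $\delta$.
\begin{itemize}
\item For $\delta=0$, this is the given inequality.
\item For $\delta=1$, every nonzero $X_j$ is multiplied by $0$, $b$ or $B$.
\item For $2\le\delta\le N$, the sum contains $\alpha_{N-1+\delta}X_{N-1}=BZ_k$. For $-N\le\delta\le-1$, it contains $\alpha_\delta X_0=BZ_k$. In both cases, the summands with $j+\delta\in[0,N]$ add up to a polynomial $\succeq-BZ_k$, and all other summands are $\succeq0$.
\item For $|\delta|>N$, no index $j+\delta$ lies in $[0,N]$.
\end{itemize}
Thus $UX\in\PP$, and $x=\val{X}$, $y_U=\val{UX}$ is a solution with $x\ge\val{2\xi^N}$.
\end{proof}

\section{The range of possible complexities}\label{sec:range}

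We now determine how hard the problem can be for t-norms whose operations are easy to compute. The idea is that associativity places no restriction on a part of a t-norm whose values are annihilated by one more multiplication. An arbitrary monotone, left-continuous function can be placed in such a part, and a cycle with two nodes can search through it.

\subsection{Building a t-norm from a monotone function}

Fix a rational $\varepsilon\in(0,1)$ and let $h=4/\varepsilon$. In this section, we multiply all truth values by $h$ and work on $[0,h]$. Let $F:(0,1]^2\to[0,1]$ be monotone and left-continuous in each argument. Define a commutative operation by putting, for $u\ge v$,
\[
u\fand_Fv=\begin{cases}
v&\text{if }u>4,\\
\min(v,3)&\text{if }2<v\le u\le4,\\
F(u-3,v-1)&\text{if }3<u\le4\text{ and }1<v\le2,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:blocks}
The operation $\fand_F$ is a t-norm on $[0,h]$ and satisfies $x\fand_Fx\fand_Fx=x\fand_Fx$. For $u>v$, and with $\sup\emptyset=0$, its residuum is given by the first applicable case of
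\[
(u\fto v)=\begin{cases}
v&\text{if }u>4\text{ or }2<v<3,\\
1+\sup\{t\mid F(u-3,t)\le v\}&\text{if }u>3\text{ and }v\le1,\\
3+\sup\{s\mid F(s,u-1)\le v\}&\text{if }1<u\le2\text{ and }v\le1,\\
2&\text{if }v\le2<u,\\
4&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The table lists $u\fand_Fw$, with rows for $u$ and columns for $w$.
\[
\begin{array}{c|ccccc}
&[0,1]&(1,2]&(2,3]&(3,4]&(4,h]\\\hline
{[0,1]}&0&0&0&0&u\\
(1,2]&0&0&0&F(w-3,u-1)&u\\
(2,3]&0&0&u\land w&u&u\\
(3,4]&0&F(u-3,w-1)&w&3&u\\
(4,h]&w&w&w&w&u\land w
\end{array}
\]
Monotonicity, left-continuity, the neutral element and the residuum can be read off the rows.

Consider a product of three factors. If the largest exceeds $4$, every bracketing gives the product of the other two. If all lie in $(2,4]$, every bracketing gives the minimum of the factors and~$3$. In the remaining case, all factors are at most $4$ and one is at most $2$. Then either the inner product is at most $1$, or it lies in $(2,3]$ and the outer factor is at most $2$. Both alternatives give $0$. This proves associativity, and also the identity.
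\end{proof}

Consider a family of pairwise disjoint intervals $(l,r]\subseteq(0,1]$. Its \emph{collapse} is the map $f$ that sends each of these intervals to its left endpoint and fixes all other points. It is monotone, and $t\le f(t)$ holds iff $t$ lies in none of the intervals. The function $f^\sharp(v)=\sup\{t\mid f(t)\le v\}$ satisfies
\begin{equation}\label{eq:sharp}
f^\sharp(v)=\begin{cases}r&\text{if the family contains an interval $(l,r]$ with }l\le v<r,\\ v&\text{otherwise.}\end{cases}
\end{equation}

\subsection{The worst case}

A set of integers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential quantifiers over reals, and $\Pi^1_1$ if its complement is $\Sigma^1_1$. We use the following classical facts~\cite{Sacks}. There is a uniformly decidable family of trees $S_e\subseteq\NN^{<\omega}$, $e\ge1$, for which
\[ S=\{e\mid S_e\text{ has an infinite path}\} \]
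is $\Sigma^1_1$-complete under many-one reductions. Such a set is not $\Pi^1_1$, and in particular not arithmetical. If the existential quantifiers in a $\Sigma^1_1$ definition are restricted to hyperarithmetical reals, the resulting set is $\Pi^1_1$.

\begin{theorem}\label{thm:analytic}
For every computable t-norm, $\Mark(\fand)$ is in $\Sigma^1_1$. For every rational $\varepsilon\in(0,1)$, there is a polynomial-time t-norm on $[0,1]$ that equals the minimum outside $[0,\varepsilon]^2$, satisfies $x\fand x\fand x=x\fand x$, and has the following properties.
\begin{enumerate}
\item[(a)] $\Mark(\fand)$ is $\Sigma^1_1$-complete, already for nets with two nodes.
\item[(b)] For nets with four nodes, it is $\Sigma^1_1$-hard to tell whether the greatest correct marking of a given node is $1$ or $\varepsilon$.
\item[(c)] Some net with two nodes and rational data has a greatest correct marking that is not hyperarithmetical.
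\end{enumerate}
\end{theorem}

\begin{proof}
By left-continuity, $a\fand y$ is the supremum of $a\fand r$ over the rationals $r<y$. Moreover, $x\le(a\fto y)$ means $a\fand x\le y$. So the constraints~\eqref{eq:normal} are arithmetical in the values of the variables, and the existence of a solution that reaches the threshold is $\Sigma^1_1$.

For the construction, let $T_e$ consist of the empty sequence and all sequences
\[ (1,\ 2+m_1,\ 4+m_2,\ \dots,\ 2^k+m_k)\qquad(k\ge0,\ m_i\in\NN) \]
such that the decision procedure for $S_e$ rejects no prefix of $(m_1,\dots,m_k)$ within $k$ steps. Then $T_e$ is a tree, its membership problem is decidable in polynomial time uniformly in $e$, and it has an infinite path iff $e\in S$.

Let $f_e$ be the collapse of the intervals $I_\sigma$, where $\sigma$ ranges over the minimal sequences outside~$T_e$. It maps $(0,1]$ into $(0,1]$, and its fixed points are the points whose digits form a path of $T_e$. They all exceed $\frac12$. The map $f_e$ is clearly left-continuous at a point of a collapsed interval. If $t$ is a fixed point and $\sigma$ is a prefix of its digits, then $f_e$ maps $I_\sigma$ into the closure of $I_\sigma$. So $f_e$ is left-continuous at $t$ as well. Define
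\[
F(s,t)=\begin{cases}\rho_e(t)&\text{if }s\in I_{2e-1},\\ \rho_e(f_e(t))&\text{if }s\in I_{2e}.\end{cases}
\]
Both values lie in $I_e$, and $f_e(t)\le t$. Hence $F$ is monotone and left-continuous in each argument. We take the t-norm $\fand_F$.

We show that it is polynomial-time. The map $\rho_n^{-1}(t)=n(n+1)t-n$ does not increase denominators, so all digits of a rational $t$ with denominator $d$ are at most $d$. Its digit sequence therefore leaves $T_e$ after at most $\log_2d+2$ digits. This yields the collapsed interval $I_\sigma$ containing $t$, and hence $f_e(t)$, in polynomial time.

To evaluate~\eqref{eq:sharp} at $t$, we use $I_\sigma$ unless $t$ is its right endpoint. In that case, $t$ has the digits $\sigma111\dots$. The left endpoint of an interval $I_{\sigma'n}$ has the digits $\sigma'(n+1)111\dots$. So at most one such interval starts at $t$, and we can find it and test whether it is collapsed. Thus $f_e^\sharp$, and with it the first supremum in Lemma~\ref{lem:blocks}, is computable in polynomial time. The second supremum is $0$ for $v=0$. For $v\in I_e$, it is one of $\frac1{2e-1}$, $\frac1{2e}$ and $\frac1{2e+1}$, and two evaluations of $F$ determine which.

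Given $e$, let $a=3+\frac1{2e}$ and $b=3+\frac1{2e-1}$. Consider the net with two nodes that expresses
\[ x\le2,\qquad x\le(b\fto(a\fand_Fx)). \]
The second constraint says $b\fand_Fx\le a\fand_Fx$. It holds for all $x\le1$. For $x=1+t$ with $t\in(0,1]$, it says $t\le f_e(t)$. Hence $M(x)>\frac32$ if $e\in S$, and $M(x)=1$ otherwise. This proves~(a).

For~(b), add the constraint $y\le(\frac32\fto x)$. Then $M(y)=h$ if $e\in S$, and $M(y)=4$ otherwise. After division by $h$, these values are $1$ and $\varepsilon$.

If~(c) failed, $e\in S$ would be equivalent to the existence of a hyperarithmetical solution with $x\ge\frac32$. Then $S$ would be $\Pi^1_1$, which is false.
\end{proof}

\subsection{Intermediate complexities}

\begin{theorem}\label{thm:spectrum}
For every computably enumerable set $A$ of positive integers, there is a polynomial-time t-norm satisfying $x\fand x\fand x=x\fand x$ such that $\Mark(\fand)$ and $A$ are polynomial-time Turing reducible to each other.
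\end{theorem}

\begin{proof}
Fix a machine accepting $A$, and let $T(e)\in\NN\cup\{\infty\}$ be the time at which it accepts~$e$. Put $c_e=\rho_e(\frac12)$, $c'_e=\rho_e(\frac14)$ and $r_{e,j}=\rho_e(\frac12+2^{-j-2})$ for $j\in\NN$. We call the points $r_{e,j}$ with $j\le T(e)$ the \emph{rungs} of $e$. Let $f$ be the collapse of all intervals $(c'_e,c_e]$ and all intervals $(r_{e,j+1},r_{e,j}]$ with $j<T(e)$. It is left-continuous. Both $f$ and $f^\sharp$ are computable in polynomial time, since a rational in $[r_{e,j+1},r_{e,j}]$ has $\Omega(j)$ bits. Put $F(s,t)=f(t)$ for $s\le\frac12$ and $F(s,t)=t$ for $s>\frac12$. By Lemma~\ref{lem:blocks}, $\fand_F$ is a polynomial-time t-norm.

The constraints $x\le1+r_{e,0}$ and $x\le(4\fto(\frac72\fand_Fx))$ have a solution with $x\ge1+c_e$ iff $f$ has a fixed point in $[c_e,r_{e,0}]$. This happens iff $e\in A$. So $A$ reduces to $\Mark(\fand_F)$.

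For the converse, take a normal system with $n$ variables and greatest solution $M$. By Lemma~\ref{lem:blocks}, each of its unary maps has a bounded number of pieces. On each piece it is a constant, the identity, $x\mapsto\varphi(x-1)$ with $\varphi\in\{\mathrm{id},f\}$, or $x\mapsto1+\varphi(x)$ with $\varphi\in\{\mathrm{id},f^\sharp\}$. The last two forms occur only within $(1,2]$ and $[0,1]$, respectively.

Let $C$ consist of $0,1,2,h$, the threshold, the endpoints of the pieces and the constant values. The \emph{position} of $v\in[0,2]$ is $v$ if $v\le1$, and $v-1$ otherwise. Call $e$ \emph{relevant} if $I_e$ contains the position of an element of $C$. Let $Q$ consist of $C$ and all points $t$ and $1+t$, where $t$ is the position of an element of $C$, or is $c_e$, $c'_e$ or a rung for a relevant $e$. By Lemma~\ref{lem:round}, $M$ takes its values in $Q$. Choose $N$, polynomial in the input size, such that no position of an element of $C$ lies in an interval $(c_e,r_{e,N}]$.

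We claim that no value of $M$ has a position $r_{e,j}$ with
\begin{equation}\label{eq:middle} N+n+1<j<T(e)-n-1. \end{equation}
Suppose otherwise. Take the maximal run of consecutive rungs of $e$ that contains $r_{e,j}$ and consists of positions of values of $M$. It has at most $n$ rungs, so its indices lie strictly between $N+2$ and $T(e)-2$. Raise every variable whose position is in the run by one rung, that is, to the next larger point of $Q$.

Only a constraint whose left side $x$ was raised could now fail. If it was strict, it still holds, because its right side was in $Q$. Suppose that it was tight. For a meet or a join, the arguments equal to $M(x)$ were raised too, and larger arguments were at least the new value of $x$. For a unary map, the piece in use is not constant, since $M(x)\notin C$. Its argument is then on the same rung as $x$ or on an adjacent one. Hence the argument was raised too, it stays in the same piece, and equality is preserved. We obtain a solution larger than $M$, which proves the claim.

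Remove from $Q$ all points with a position satisfying~\eqref{eq:middle}. The remaining set $Q'$ has polynomial size. To describe it, ask the oracle about each relevant $e$ and simulate the machine on $e$ for $N+2n+6$ steps. If $T(e)$ is finite but larger than this, represent the last rungs symbolically by their distance from $T(e)$. Their order and the action of $f$ and $f^\sharp$ on them do not depend on the value of $T(e)$.

Now start with all variables at $h$. While a constraint is violated, lower its left side to the largest point of $Q'$ not exceeding its right side. The current vector remains at least $M$, because $M$ takes its values in $Q'$. After at most $n|Q'|$ steps it is a solution, and hence equals $M$.
\end{proof}

\section{A dichotomy for piecewise linear t-norms}\label{sec:pl}

The t-norms with undecidable marking problems constructed above have infinitely many pieces. If $\fand$ is semialgebraic over the rationals, then $\Mark(\fand)$ is decidable by Tarski's theorem. In this section, we identify what separates easy from hard t-norms in a class with finitely many linear pieces.

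A t-norm is \emph{piecewise linear} if finitely many rational lines cut $(0,1)^2$ into open \emph{cells}, on each of which $a\fand x=\alpha a+\beta x+\gamma$ with rational coefficients. Left-continuity determines the values on the lines. We take the set of lines to be symmetric in the two arguments. A cell is \emph{binary} if $\alpha,\beta>0$.

\begin{definition}
A piecewise linear t-norm is \emph{regular} if, on every cell that is not binary, it is constant or equals one of its arguments. It is \emph{additive} if there is an increasing piecewise linear bijection $g$ of $[0,1]$, with rational coefficients, such that $g(a\fand x)-g(a)-g(x)$ is constant on each binary cell.
\end{definition}

For a binary cell $C$, let $X_C=\{x\mid(a,x)\in C\}$ and $Y_C=\{a\fand x\mid(a,x)\in C\}$. These are open intervals. Let $\Omega$ be the union of all of them. The \emph{gain graph} has the connected components of $\Omega$ as vertices. Each binary cell $C$ gives an edge from the component containing $X_C$ to the component containing $Y_C$. The edge has gain $\beta$ when traversed forwards and $1/\beta$ when traversed backwards. The graph is \emph{balanced} if the product of the gains along every closed walk is~$1$.

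\begin{lemma}\label{lem:balanced}
A piecewise linear t-norm is additive iff its gain graph is balanced.
\end{lemma}

\begin{proof}
The graph is balanced iff its vertices have positive rational weights such that, along every edge, the weight of the source is $\beta$ times that of the target. Given such weights, let $g$ have them as slopes on the components of $\Omega$ and slope $1$ elsewhere, and normalize it so that $g(0)=0$ and $g(1)=1$. On a binary cell, the derivative of $g(a\fand x)-g(a)-g(x)$ with respect to $x$ vanishes. By symmetry, so does the derivative with respect to $a$.

Conversely, let $g$ witness additivity. For $x\in X_C$, choose $a$ such that $(a,x)\in C$ and $a\fand x$ is not a breakpoint of $g$. Then $g$ is affine near $x$. By symmetry, $g$ is affine on both projections of $C$, and hence on $Y_C$. So $g$ is affine on each component of $\Omega$, and its slopes are the required weights.
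\end{proof}

\begin{example}
The G\"odel, \L{}ukasiewicz and nilpotent minimum t-norms~\cite{KMP} are regular and additive, with $g$ the identity. So are their finite ordinal sums with rational endpoints. In contrast, apply Lemma~\ref{lem:blocks} to $F(s,t)=(s+t+\min(s,t))/3$. The resulting t-norm is regular. Its gain graph has two edges from $(1,2)$ to $(0,1)$ with gains $\frac13$ and $\frac23$, so it is not additive.
\end{example}

An unbalanced gain graph lets a net both translate and stretch one small interval.

\begin{lemma}\label{lem:stretch}
If the gain graph is not balanced, there are rationals $o\in(0,1)$, $\eta>0$ and $\lambda>2$ with the following property. Represent $s$ by the truth value $o+\eta s$. Then the map $s\mapsto\lambda s$ is given on $[-3,3]$ by a term. So is the map $s\mapsto s+c$ for every rational $c\in[-3,3]$, and its term is computable from $c$ in polynomial time.
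\end{lemma}

\begin{proof}
Let $(a,x)$ lie in a binary cell, with $a$ rational. Near $x$, the map $a\fand(\cdot)$ is affine with slope~$\beta$. Near $a\fand x$, the map $a\fto(\cdot)$ is its inverse. Hence, for all small rational $\delta$, the term $a\fto((a+\delta)\fand(\cdot))$ translates a fixed neighborhood of $x$ by $\alpha\delta/\beta$. Likewise, $(a+\delta)\fand(a\fto(\cdot))$ translates a fixed neighborhood of $a\fand x$ by $\alpha\delta$.

Thus every point of $\Omega$ has a neighborhood on which all small rational translations are given by terms of these forms. By compactness, if $u$ and $u'$ are rationals in one component of $\Omega$, then translation by $u'-u$ is given near $u$ by a composition of such terms.

Take a closed walk of gain $\lambda\ne1$. After reversing and repeating it if necessary, $\lambda>2$. Choose a rational point $(a,x)$ in the cell of each edge. Traverse the edge with $a\fand(\cdot)$ or $a\fto(\cdot)$, and connect consecutive edges by translations. The resulting term fixes a rational $o\in\Omega$ and is affine with slope $\lambda$ near $o$. It remains to take $\eta$ small enough.
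\end{proof}

For the positive half, we use two known results. Satisfiability over $\ZZ$ of a set of \emph{max-atoms} $x\le\max(y+c,z+c')$, with integer offsets in binary, reduces in polynomial time to mean-payoff games~\cite{MSS,BNR}. Mean-payoff games with integer rewards in binary can be solved in deterministic polynomial time. This is a recent result of OpenAI, and a proof with explicit bounds is given in the preprint~\cite[Theorem~1]{Comin}.

\begin{theorem}\label{thm:dichotomy}
Let $\fand$ be a regular piecewise linear t-norm. If $\fand$ is additive, the greatest correct marking of a finite net with rational data can be computed in polynomial time. Otherwise, $\Mark(\fand)$ is NP-complete.
\end{theorem}

\begin{proof}
For rational $a$, the maps $a\fand(\cdot)$ and $a\fto(\cdot)$ have a bounded number of affine pieces, which can be listed in polynomial time. To verify a positive instance, guess a piece for each unary map and an argument for each join, and solve the resulting strict and non-strict linear inequalities. So the problem is in NP.

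\medskip\noindent\emph{The additive case.}
Take a normal system and change coordinates by $g$. By regularity and additivity, every piece of $a\fand(\cdot)$ becomes a constant or a translation. The same then holds for its adjoint $a\fto(\cdot)$. Multiply all values by a common denominator $D$ of the data describing these maps. By Lemma~\ref{lem:round}, the greatest solution $M$ is integral. From now on, all variables range over $\{0,\dots,D\}$ and the pieces are intervals of integers.

We maintain a vector $u\ge M$, initially constant with value $D$. For each constraint $x\le\varphi(y)$, let $l$ be the least element of the piece of $\varphi$ containing $u(y)$. Relax the constraint to $x\le\varphi(y\lor l)$, and add the bounds $0\le x\le u(x)$ for all variables. Within these bounds, a relaxed right side is a constant or has the form $(y+c)\lor(l+c)$. With one more variable standing for zero, the relaxed system therefore consists of max-atoms. Its greatest solution $u'$ is found by binary search on each coordinate.

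Since $M$ solves the relaxed system, $M\le u'\le u$. If $u'(y)\ge l$ for every relaxed constraint, then $u'$ solves the original system and equals $M$. Otherwise, we replace $u$ by $u'$ and repeat. Some constraint has then moved to a lower piece, so the number of rounds is at most linear in the size of the system.

\medskip\noindent\emph{The non-additive case.}
We reduce from CNF satisfiability, working in the coordinate given by Lemmas~\ref{lem:balanced} and~\ref{lem:stretch}. For inputs $p_0,q_0$ with $|p_0-q_0|\le R$, define the \emph{folding}
\[ p_i=(p_{i-1}\lor q_{i-1})-R2^{-i-1},\qquad q_i=(p_{i-1}\land q_{i-1})+R2^{-i-1}. \]
With $d_i=p_i-q_i$, induction gives
\begin{equation}\label{eq:fold} p_i+q_i=p_0+q_0,\qquad d_i=|d_{i-1}|-R2^{-i},\qquad|d_i|\le R2^{-i}. \end{equation}

Let the formula have the variables $v_0,\dots,v_{n-1}$. For $s\in[-1,1]$, fold $p_0=s$ and $q_0=0$ with $R=1$. Then $p_i=(s+d_i)/2$ and $q_i=(s-d_i)/2$. In the formula, replace $v_i$ by $p_i$ and $\neg v_i$ by~$q_i$. The resulting term has the value $G(s)=(s+\psi(s))/2\in[-1,1]$, where $\psi(s)$ is obtained by substituting $d_i$ and $-d_i$ for these literals instead.

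If $\psi(s)>0$, the signs of the $d_i$ give a satisfying assignment. Conversely, for any prescribed signs, put $d_{n-1}=\pm2^{-n}$ and $d_{i-1}=\pm(d_i+2^{-i})$. Then $2^{-n}\le|d_i|\le2^{-i}-2^{-n}$ for all $i$, and $s=d_0$ produces these differences. Hence a satisfiable formula has some $s$ with $\psi(s)\ge2^{-n}$, whereas an unsatisfiable one has $\psi\le0$ throughout.

It remains to double $G$ approximately. By~\eqref{eq:fold}, after $k$ folding steps with $R=3$, the value $p_k$ is the average of the inputs up to an error of $3\cdot2^{-k-1}$. Choose $k=O(n)$ with $\lambda2^{2-k}<2^{-n-1}$, and let $b_1,\dots,b_k$ be the first binary digits of $2/\lambda$. Put $w_{k+1}=0$. For $j=k,\dots,1$, let $w_j$ be the approximate average of $w_{j+1}$ and $b_jG$. Each step halves the earlier error, so the accumulated error is at most $3\cdot2^{-k}$. In particular, $|w_j|\le2$, and all values in the foldings stay in $[-3,3]$. Including the truncation of the binary expansion, we get $|w_1-2G/\lambda|\le2^{2-k}$. The term $H=\lambda\,(w_1-2^{-n-1}/\lambda)$ therefore satisfies
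\[ \bigl|H(s)-(s+\psi(s)-2^{-n-1})\bigr|<2^{-n-1}\qquad\text{for }s\in[-1,1]. \]
Consequently, the constraints $s\le1$ and $s\le H(s)$ have a solution with $s\ge-1$ iff the formula is satisfiable. With shared subterms, this system is built in polynomial time.
\end{proof}

\section{An application}\label{sec:app}

Computing behavioral relations reduces to computing markings~\cite{NMS,FDS,Godel}. In this section, we give a reduction in the opposite direction that is valid over every t-norm.

A finite \emph{fuzzy graph} has a finite vertex set, a fuzzy relation $E_r$ for each edge label $r$, and a degree $L(u)(p)$ for each vertex $u$ and vertex label $p$. Given two such graphs, consider the following conditions on a fuzzy relation $Z$ between their vertex sets, for all values of the free variables:
\begin{align}
Z(u,u')&\le(L(u)(p)\fto L'(u')(p)),\label{eq:label}\\
Z(u,u')\fand E_r(u,v)&\le\textstyle\bigvee_{v'}(E'_r(u',v')\fand Z(v,v')),\label{eq:forth}\\
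Z(u,u')\fand E'_r(u',v')&\le\textstyle\bigvee_{v}(E_r(u,v)\fand Z(v,v')).\label{eq:back}
\end{align}
A \emph{fuzzy simulation} satisfies the first two conditions, and a \emph{fuzzy directed simulation} satisfies all three. A \emph{fuzzy bisimulation} also satisfies~\eqref{eq:label} with the implication reversed. The \emph{threshold problem} for one of these notions asks whether the greatest such relation reaches a given rational at a given pair of vertices, for finite graphs with rational data.

\begin{lemma}\label{lem:graph}
From a normal system with greatest solution $M$, one can build in polynomial time a fuzzy graph with two edge labels, no vertex labels, and vertices $x^+,x^-$ for each variable $x$. The greatest fuzzy simulation, directed simulation and bisimulation between this graph and itself all have the value $M(x)$ at $(x^+,x^-)$.
\end{lemma}

\begin{proof}
The labels are $r$ and $s$. Edges have weight $1$ unless stated otherwise.
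\begin{itemize}
\item For $x\le a\fand y$, there is an $r$-edge from $x^+$ to $y^+$, and one of weight $a$ from $x^-$ to $y^-$.
\item For $x\le(a\fto y)$, there are $r$-edges from both $x^+$ and $x^-$ to $y^-$, and one of weight $a$ from $x^+$ to~$y^+$.
\item For $x\le y\land z$ and each sign $i$, the vertex $x^i$ has an $r$-edge to $y^i$ and an $s$-edge to $z^i$.
\item For $x\le y\lor z$ and all signs $i,j$, a new vertex $x^{ij}$ has an $r$-edge to $y^i$ and an $s$-edge to $z^j$. There are $r$-edges from $x^+$ to $x^{++}$ and $x^{--}$, and from $x^-$ to $x^{+-}$ and $x^{-+}$.
\end{itemize}

Let $Z$ be a fuzzy simulation. Then $x\mapsto Z(x^+,x^-)$ solves the system. In the first three cases, this is immediate from~\eqref{eq:forth}. In the last case, two applications of~\eqref{eq:forth} give
\[ Z(x^+,x^-)\le Z(x^{++},x^{-+})\lor Z(x^{++},x^{+-})\le Z(y^+,y^-)\lor Z(z^+,z^-). \]
So $Z(x^+,x^-)\le M(x)$.

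Conversely, define a symmetric relation $Z$ with value $1$ on the diagonal and $M(x)$ at $(x^+,x^-)$. For a constraint $x\le y\lor z$, give two vertices $x^{ij}$ the value $M(y)$ if they differ only in the first sign, and $M(z)$ if they differ only in the second. All other values are $0$.

Condition~\eqref{eq:forth} is clear on the diagonal and for the pairs of new vertices. At $(x^+,x^-)$ and $(x^-,x^+)$, it follows from the constraint on $x$. In the first case, the pair $(x^-,x^+)$ needs $M(x)\fand a\le M(y)$, which holds since $M(x)\le M(y)$. In the second case, the edges to $y^-$ match each other. In the last case, every successor of either vertex has one match of degree $M(y)$ and one of degree $M(z)$. By symmetry, \eqref{eq:back} holds too. Thus $Z$ is a fuzzy bisimulation, and hence also a fuzzy directed simulation and a fuzzy simulation.
\end{proof}

\begin{theorem}\label{thm:transfer}
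For a computable t-norm, the threshold problems for fuzzy simulation, directed simulation and bisimulation are many-one equivalent to $\Mark(\fand)$. For a polynomial-time t-norm, the reductions take polynomial time. In particular, these problems are undecidable for $\fand_\PP$, are $\Sigma^1_1$-complete for the t-norms of Theorem~\ref{thm:analytic}, and have the complexities stated in Theorems~\ref{thm:spectrum} and~\ref{thm:dichotomy} for the t-norms considered there.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:graph} gives one direction. For the other, residuation turns the defining conditions into a system with the variables $Z(u,u')$, as in~\cite{NMS,Godel}. Its constants are edge weights and residua of label degrees.
\end{proof}

Call a logic \emph{effective} if its formulas can be enumerated and, on a finite graph with rational data, the value $\varphi(u)$ of a formula at a vertex is a rational that can be computed from the formula, the graph and the vertex.

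\begin{corollary}
Over a t-norm from Theorem~\ref{thm:analytic}, no effective logic has the Hennessy--Milner property on finite graphs with rational data. That is, it is not always the case that $u$ and $u'$ are bisimilar to degree $1$ iff $\varphi(u)=\varphi(u')$ for all formulas $\varphi$. The same holds for simulation and directed simulation, with $\varphi(u)\le\varphi(u')$ in place of equality.
\end{corollary}

\begin{proof}
The condition on formulas is arithmetical. Being related to degree $1$ is $\Sigma^1_1$-hard by Theorem~\ref{thm:analytic}(b) and Lemma~\ref{lem:graph}.
\end{proof}

\section{Related work}\label{sec:related}

The closest works are~\cite{NMS,Godel}, which give algorithms for three particular continuous t-norms. We are not aware of an earlier undecidability result for markings of finite nets, or for greatest fuzzy bisimulations between finite graphs, over a fixed computable t-norm.

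We first compare our results with other work on fuzzy structures.
\begin{itemize}
\item \'Ciri\'c et al.~\cite{CIJD} compute greatest simulations and bisimulations between fuzzy automata over complete residuated lattices by iteration, under sufficient conditions for termination such as local finiteness. Theorem~\ref{thm:transfer} shows, for fuzzy graphs, that every method needs some condition on the truth values beyond computability.
\item Nguyen~\cite{FDS} proves a Hennessy--Milner theorem for fuzzy directed simulations under the assumption that $\fand$ is also right-continuous. Our undecidable t-norms are not right-continuous.
\item Undecidability is known for fuzzy description logics with general concept inclusions~\cite{BDP}. There one asks for the existence of a model of unbounded size. Here the finite structure is given.
\end{itemize}

Several ingredients of our proofs have earlier sources.
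\begin{itemize}
\item Obtaining a left-continuous t-norm by placing intervals along a countable ordered monoid goes back to H\'ajek~\cite{Hajek} and to Jenei and Montagna~\cite{JM}. The monoid $\PP$ is that of the nonzero ordinals below $\omega^{\omega^2}$ under the natural product. The encoding of arithmetic by linear equations over $\NN[\tau]$ is due to Narendran~\cite{Narendran}. The additional step in Theorem~\ref{thm:poly} is to express such equations by multiplication and order alone.
\item Theorem~\ref{thm:analytic} uses the classical device, familiar from the Kleene--Brouwer order, of turning the search for a path in a tree into a descent in a linear order. Jan\v{c}ar and Srba~\cite{JS} prove $\Sigma^1_1$-completeness of bisimilarity for certain crisp systems with infinitely many states. The join gadget in Lemma~\ref{lem:graph} is a standard instance of the technique they call defender's forcing; see also~\cite{CBW}.
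\item The folding in Theorem~\ref{thm:dichotomy} is essentially the recurrence behind the staircase-shaped tropical central path of Allamigeon et al.~\cite{ABGJ}. The successive relaxations in the additive case resemble the strategy iteration of Gawlitza and Seidl~\cite{GS}. Systems over piecewise linear t-norms are max-closed semilinear constraints in the sense of Bodirsky and Mamino~\cite{BM}, who raised the question of the complexity of such constraints.
\end{itemize}

\section{Conclusions}\label{sec:conc}

The cost of evaluating a t-norm and its residuum says very little about the cost of computing markings. For polynomial-time t-norms, the marking problem realizes the polynomial-time Turing degree of every computably enumerable set, and it can be $\Sigma^1_1$-complete. Undecidability also occurs for a strictly monotone t-norm with a purely algebraic definition. For regular piecewise linear t-norms, a finite test on the gain graph separates polynomial time from NP-completeness.

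The additive case includes the \L{}ukasiewicz structure, one of the two structures in the question of~\cite{Godel}. There, the essential ingredient is the algorithm for mean-payoff games. The product structure is not piecewise linear and is not treated here. We have also not classified the piecewise linear t-norms that fail to be regular.

\end{document}
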